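# Existence of Optimal Points for Arbitrary Improvement Sets: An Exponential Helly-Type Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of finitely many concave upper semicontinuous criteria on a compact convex subset of $\mathbb{R}^d$, with respect to an arbitrary improvement set. We prove that an optimal point exists as soon as every $2\cdot 3^{d-1}$ elements of the improvement set admit a common positive linear functional. The number of criteria plays no role, and the improvement set need not be open, closed, convex or contained in a half-space. For open improvement sets the corresponding number is $d+1$, by a classical argument. We show that in general it is at least $2^d$, even for continuous criteria and for voting rules with abstention. An application to relative majority voting is given.

**Keywords** Vector optimization · Improvement sets · Existence results · Helly-type theorems · Nakamura number

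**Mathematics Subject Classification** 90C29 · 52A35 · 91B14

## 1 Introduction

A decision with several criteria is optimal when no feasible alternative improves on it, and much depends on which changes count as improvements. Chicco, Mignanego, Pusillo and Tijs [1] proposed to describe these changes by an *improvement set* $E\subset\mathbb{R}^n$, which is only required to exclude the origin and to be stable under addition of nonnegative vectors. The notion covers exact and approximate efficiency, as well as majority rules. It was extended to locally convex spaces in [2], and it fits into the general model of [3].

The preference induced by $E$ may be neither transitive nor continuous, so the existence of optimal points is a real issue. The existence theorems [1, Theorem 4.1] and [4, Theorem 4.1], and the recent ones of Han [5], assume a linear functional that is positive on the whole of $E$. For convex cones weaker conditions suffice [6], but there the preference is transitive. For general relations on compact sets we refer to the impossibility theorem of Kukushkin [7] and to the order-theoretic conditions of Quartieri [8]. In the Perspectives of [4], Chicco and Rossi ask for existence results for general order sets that are obtained by topological means, in addition to scalarization.

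When the origin lies in the convex hull of $E$, no positive functional exists. The closest earlier results then come from mathematical economics. Sonnenschein's fixed point argument [9] needs no transitivity. Greenberg [10], Schofield [11] and Strnad [12] showed that, for continuous convex preferences in dimension $d$, a voting rule has an undominated alternative if its Nakamura number [13] exceeds $d+1$. These theorems use the fact that an improvement survives a small change of the status quo. This property fails for most improvement sets. For instance, it fails when indifferent voters abstain, a situation treated for finitely many alternatives in [14].

Here we remove this continuity requirement for concave problems. Let $\nu(E)$ be the least number of elements of $E$ whose convex hull contains the origin. Consider finitely many concave upper semicontinuous criteria on a compact convex subset of $\mathbb{R}^d$, and let $h(d)$ be the least number such that $\nu(E)>h(d)$ always guarantees an optimal point. It is not evident that $h(d)$ is finite. We prove that

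$$2^d\le h(d)\le 2\cdot 3^{d-1}. \tag{1}$$

Thus a condition depending only on the number of variables ensures existence for every improvement set, but the classical linear bound has to be replaced by an exponential one. We do not determine the exact value of $h(d)$ for $d\ge2$.

Section 2 fixes the notation. Section 3 describes the cases in which $d+1$ is the right number. Section 4 contains the existence theorem, a version for unbounded sets and a voting model. The lower bound is proved in Sect. 5. Open questions and conclusions follow in Sects. 6 and 7.

## 2 Definitions and Preliminary Results

Vectors of the criteria space $\mathbb{R}^n$ are written in boldface, and $\mathbf a\leqq\mathbf b$ means $a_i\le b_i$ for all $i$. We denote by $\mathbb{R}^n_+$ the nonnegative orthant, by $\mathbb{R}^n_{++}$ its interior, and by $\|\cdot\|$ the Euclidean norm. We put $\operatorname{osc}_K u=\sup_K u-\inf_K u$.

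**Definition 2.1** ([1, 4]) A set $E\subset\mathbb{R}^n$ is an improvement set iff $\mathbf 0\notin E$ and $E+\mathbb{R}^n_+\subset E$. We then write $E\in\Im^n$. The set of $E$-optimal points of $A\subset\mathbb{R}^n$ is
$$O^E(A)=\{\mathbf a\in A:(\mathbf a+E)\cap A=\emptyset\}.$$

**Definition 2.2** A *concave problem in $d$ variables* is a pair $(C,\mathbf f)$, where $C\subset\mathbb{R}^d$ is nonempty, compact and convex, and $\mathbf f:C\to\mathbb{R}^n$ has concave upper semicontinuous components. A *weighted sum* is a function $u=\langle\mathbf p,\mathbf f\rangle$ with $\mathbf p\in\mathbb{R}^n_+$.

Clearly, $O^E(\mathbf f(C))=\emptyset$ iff there is a map $T:C\to C$ such that

$$\mathbf f(Tx)-\mathbf f(x)\in E\qquad\text{for all }x\in C. \tag{2}$$

A finite concave function on a polytope is lower semicontinuous [15, Theorems 10.2 and 20.5]. Hence $\mathbf f$ is continuous on every polytope contained in $C$.

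**Definition 2.3** The *Nakamura number* $\nu(E)$ of $E\in\Im^n$ is the least cardinality of a subset of $E$ whose convex hull contains $\mathbf 0$. It is $+\infty$ if there is no such subset.

**Proposition 2.1** *Given $\mathbf e_1,\dots,\mathbf e_m\in\mathbb{R}^n$, exactly one of the following holds:*

*(i) some convex combination of the $\mathbf e_j$ is $\leqq\mathbf 0$;*

*(ii) there is $\mathbf p\in\mathbb{R}^n_{++}$ with $\langle\mathbf p,\mathbf e_j\rangle>0$ for all $j$.*

*Moreover, for $E\in\Im^n$, we have $\nu(E)>m$ iff (ii) holds for all $\mathbf e_1,\dots,\mathbf e_m\in E$.*

*Proof* The first part is Ville's alternative. The two statements are incompatible. If (i) fails, strict separation of the convex hull from $-\mathbb{R}^n_+$ gives a nonnegative vector satisfying the inequalities in (ii), and we increase its coordinates slightly. For the second part, suppose that a convex combination of the $\mathbf e_j\in E$ equals $-\mathbf w\leqq\mathbf 0$. Then the same combination of the $\mathbf e_j+\mathbf w\in E$ equals $\mathbf 0$. □

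So $\nu(E)>m$ is the hypothesis on $E$ of [4, Theorem 4.1], imposed on $m$ elements at a time.

*Remark 2.1* We call $E$ *ordinal* if membership in $E$ depends only on the signs of the coordinates. Such a set is a monotone voting rule, in which voter $i$ votes for, abstains or votes against according to the sign of $e_i$. In this case $\nu(E)$ is the least size of a nonempty list of winning ballots such that everyone who votes for in one of them votes against in another. If only the favourable votes matter, then $E$ is open and $\nu(E)$ is the number introduced in [13].

## 3 Improvement Sets and the Number $d+1$

The arguments of this section are essentially those of [9–12]. We include them for comparison with the main results.

**Proposition 3.1** *Let $E\in\Im^n$ with $\nu(E)\le d+1$. Then there is an affine map $\mathbf f$ on a simplex $C\subset\mathbb{R}^d$ such that $O^E(\mathbf f(C))=\emptyset$.*

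*Proof* Write $\mathbf 0=\sum_{j=0}^d\lambda_j\mathbf e_j$ as a convex combination of elements of $E$. Let $A$ be the set of points $\mathbf a=-\sum_j t_j\mathbf e_j$ with $t_j\ge0$ and $\sum_j t_j=d+1$. This is an affine image of a $d$-simplex. For each such point some $t_i$ is at least $1$, and $\mathbf a+\mathbf e_i=-\sum_j(t_j-\delta_{ij}+\lambda_j)\mathbf e_j\in A$. □

**Proposition 3.2** *Let $(C,\mathbf f)$ be a concave problem in $d$ variables, and let $E\in\Im^n$ with $\nu(E)>d+1$. Then $O^E(\mathbf f(C))\ne\emptyset$ in each of the following cases:*

1. *$E$ is open;*
2. *all the $f_i$ are strictly concave;*
3. *$C$ is a polytope and each $f_i$ is a minimum of finitely many affine functions;*
4. *$E$ is closed and $\mathbf f$ is continuous.*

*Proof* Suppose that (2) holds. In the first three cases, every $x\in C$ has a neighbourhood in $C$ carrying a continuous map $y_x$, with values in $C$, such that $\mathbf f(y_x(z))-\mathbf f(z)$ is a positive multiple of an element of $E$. Indeed, by upper semicontinuity we can take $y_x\equiv Tx$ in case 1 and $y_x\equiv(x+Tx)/2$ in case 2. In case 3 we take $y_x(z)=z+t(Tx-x)$ with $t>0$ small, since only the constraints and the affine pieces that are active at $x$ matter near $x$.

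Glue finitely many of these maps by a partition of unity. By the theorems of Brouwer and Carathéodory, some $z\in C$ is a convex combination of at most $d+1$ points $y_x(z)$. Concavity and Proposition 2.1 give $\nu(E)\le d+1$, a contradiction.

In case 4 the set $F=E\cap(\mathbf f(C)-\mathbf f(C))$ is compact. The convex combinations of $d+1$ of its points form a compact set disjoint from $-\mathbb{R}^n_+$. For small $\varepsilon>0$, case 1 therefore applies to the open improvement set $F-\varepsilon(1,\dots,1)+\mathbb{R}^n_{++}$, which contains $F$. □

## 4 Existence of $E$-Optimal Points

Put $N_0=1$ and $N_d=2\cdot3^{d-1}$ for $d\ge1$, so that

$$N_d=2(N_0+\dots+N_{d-1}). \tag{3}$$

**Theorem 4.1** *Let $(C,\mathbf f)$ be a concave problem in $d$ variables, and let $E\in\Im^n$ be any improvement set with $\nu(E)>N_d$. Then $O^E(\mathbf f(C))\neq\emptyset$.*

By (2) and Proposition 2.1, this follows from the next statement, in which no regularity is required of $T$.

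**Theorem 4.2** *Let $(C,\mathbf f)$ be a concave problem in $d$ variables and let $T:C\to C$ be any map. There exist a nonempty set $S\subset C$ with at most $N_d$ points and numbers $\mu_x>0$ such that*

$$\sum_{x\in S}\mu_x\big(\mathbf f(Tx)-\mathbf f(x)\big)\leqq\mathbf 0. \tag{4}$$

The difficulty is that an improvement available at $x$ says nothing about the points near $x$. Using induction on $d$, we shall build at each point $d$ independent directions of improvement, each certified by a bounded number of values of $T$. Together, these directions withstand small perturbations. Two lemmas are needed. The first measures the effect of a perturbation by the oscillation on a simplex, which may be far smaller than the oscillation on $C$.

**Lemma 4.1** *Let $(C,\mathbf f)$ be a concave problem in $d\ge 1$ variables, $x\in C$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that*
$$u(z)-u(x)\le\varepsilon\operatorname{osc}_K u$$
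*for every weighted sum $u$, every $z\in C$ with $\|z-x\|<\delta$, and every simplex $K\subset C$ that contains $z$ and a ball of $\mathbb{R}^d$ of radius $\varepsilon$.*

*Proof* Take a grid of closed cubes of diameter less than $\varepsilon$. Each $K$ in the statement contains one of the finitely many cubes lying in $C$. It is therefore enough to treat the simplices that contain a fixed cube $Q\subset C$. Let $b$ be the centre of $Q$, and let $P=\operatorname{conv}(Q\cup\{x\})$.

Choose $M>0$ such that $b-(w-b)/M\in Q$ for all $w\in P$. Concavity gives $u(w)\le u(b)+M\operatorname{osc}_Q u$ on $P$, and the minimum of $u$ on $P$ is attained in $Q\cup\{x\}$. Hence

$$\operatorname{osc}_P u\le(M+1)\operatorname{osc}_{Q\cup\{x\}}u. \tag{5}$$

The functions $u-u(x)$ lie in a finite dimensional space of continuous functions on $P$, on which $\operatorname{osc}_P$ is a norm. The unit ball of this space is equicontinuous. So, with $\alpha=\varepsilon/(8(M+1))$, there is $\eta\in(0,\alpha)$, independent of $u$, such that
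$$|u(w)-u(x)|\le\alpha\operatorname{osc}_Pu\qquad\text{for all }w\in(1-\eta)x+\eta Q .$$
Choose $\delta$ so small that $w=(1-\eta)z+\eta b$ belongs to $(1-\eta)x+\eta Q$ whenever $\|z-x\|<\delta$. By concavity,
$$(1-\eta)\big(u(z)-u(x)\big)\le u(w)-u(x)-\eta\big(u(b)-u(x)\big)\le2\alpha\operatorname{osc}_Pu .$$
We may assume that $\Delta:=u(z)-u(x)$ is positive. Then $\operatorname{osc}_{Q\cup\{x\}}u\le\operatorname{osc}_Ku+\Delta$. Since $\eta<1/2$, (5) yields $\Delta\le\frac\varepsilon2(\operatorname{osc}_Ku+\Delta)$, and the claim follows. □

The second lemma thins out a linear relation. Its repeated use of linear dependence is in the spirit of Beck and Fiala [16]. Put
$$D=d(d+1),\qquad c=\frac1{10dD}.$$
For $\gamma>0$, we say that $v_1,\dots,v_d\in\mathbb{R}^d$ form a *$\gamma$-basis* if $\|v_k\|\le1$ for all $k$ and
$$\gamma\sum_k|a_k|\le c\,\Big\|\sum_k a_kv_k\Big\|\qquad\text{for all }a\in\mathbb{R}^d .$$
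This forces $\gamma\le c$.

**Lemma 4.2** *Let $J$ be a set of at most $d+1$ indices, with $0\in J$. For $j\in J$, let $\lambda_j>0$ and let $v_{j1},\dots,v_{jd}$ be a $\gamma_j$-basis. Put $w_{jk}=\lambda_j\gamma_j^kv_{jk}$ and suppose that $\sum_{j,k}w_{jk}=0$. Then there are $\theta_{jk}\ge0$ with $\sum_{j,k}\theta_{jk}w_{jk}=0$ such that:*

*(a) $\theta_{0k}\ge1/2$ for all $k$, and $\sum_{j,k}\theta_{jk}\le2D$;*

*(b) $\theta_{jk}=0$ whenever $\lambda_j\le\lambda_0\gamma_0^{d+1}$;*

*(c) for $m=1,\dots,d$, at most $d-m+1$ pairs $(j,k)$ satisfy $j\ne0$, $k\ge m$ and $\theta_{jk}>0$.*

*Proof* For $i\in J$ and $1\le m\le d+1$, the definition of a $\gamma_i$-basis gives

$$w=\sum_{k<m}b_kw_{ik}\quad\Longrightarrow\quad\sum_{k<m}|b_k|\le\frac{c\,\|w\|}{\lambda_i\gamma_i^{m}}. \tag{6}$$

We start from $\theta_{jk}=1$ and modify the coefficients, always preserving the relation $\sum\theta_{jk}w_{jk}=0$.

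Let $J'=\{j:\lambda_j>\lambda_0\gamma_0^{d+1}\}$, which contains $0$. The sum of the $w_{jk}$ with $j\notin J'$ has norm at most $D\lambda_0\gamma_0^{d+1}$. By (6), it equals $\sum_kb_kw_{0k}$ with $\sum|b_k|\le cD$. Set $\theta_{jk}=0$ for $j\notin J'$, and add the *correction* $b_k$ to $\theta_{0k}$.

Now perform the following step for $m=d,d-1,\dots,1$, in this order. Choose $i\in J'$ maximizing $\lambda_i\gamma_i^m$, and let $V$ be the span of the $w_{ik}$ with $k<m$. Let $I$ be the set of pairs with $j\ne0$, $k\ge m$ and $\theta_{jk}>0$. Minimize $\sum_I\theta'_{jk}$ subject to
$$\theta'_{jk}\ge0,\qquad w:=\sum_I(\theta_{jk}-\theta'_{jk})w_{jk}\in V .$$
This linear program has $d-m+1$ equality constraints, and $\theta'=\theta$ is feasible. A basic optimal solution has at most $d-m+1$ nonzero entries and satisfies $\sum_I\theta'_{jk}\le\sum_I\theta_{jk}$.

On $I$ we have $\|w_{jk}\|\le\lambda_i\gamma_i^m$. As long as the sum of all coefficients is at most $2D$, it follows that $\|w\|\le4D\lambda_i\gamma_i^m$. By (6), $w=\sum_{k<m}b_kw_{ik}$ with $\sum|b_k|\le4cD$. Replace $\theta$ by $\theta'$ on $I$, and add the correction $b_k$ to $\theta_{ik}$ for $k<m$.

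Inductively, the absolute values of all corrections add up to at most $cD+4cDd\le1/2$. Hence the sum of the coefficients never exceeds $D+1/2\le2D$. Corrections are applied only to coefficients with index in $J'$ that no linear program has yet involved, and these remain at least $1/2$. This proves nonnegativity and (a), while (b) holds by construction. Step $m$ establishes (c) for that $m$, and the later steps create no new nonzero coefficient. □

*Proof of Theorem 4.2* We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$. By the induction hypothesis and a rescaling, we may assume that $C$ has nonempty interior and diameter at most $1$.

Say that a weighted sum $u$ *increases on* $S$ if $u(Tx)>u(x)$ for all $x\in S$. Suppose that the conclusion is false. By Proposition 2.1,

$$\text{on each set of at most }N_d\text{ points of }C\text{ some weighted sum increases.} \tag{7}$$

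*Step 1: leaving an affine subspace.* Let $x\in C$ and let $L\ni x$ be an affine subspace of dimension $k<d$. We claim that there are $y\in C\setminus L$ and $S\subset C$, with $|S|\le N_k$, such that $u(y)>u(x)$ for every weighted sum $u$ increasing on $S$.

Define a self-map of $C\cap L$ by $T'w=Tw$ if $Tw\in L$, and $T'w=x$ otherwise. The induction hypothesis gives a set $S\subset C\cap L$ of at most $N_k$ points and weights $\mu_w>0$ that satisfy (4) for $T'$. The set $X=\{w\in S:Tw\notin L\}$ is nonempty, since otherwise (4) would hold for $T$. Normalize the weights so that $\sum_X\mu_w=1$.

If $u$ increases on $S$, the points of $S\setminus X$ contribute positive terms to $\sum_S\mu_w(u(T'w)-u(w))\le0$. Therefore $u(x)\le\sum_X\mu_wu(w)$. Fix $w_0\in X$ and put
$$y=\mu_{w_0}Tw_0+\sum_{w\in X\setminus\{w_0\}}\mu_ww .$$
Then $y\in C\setminus L$, and concavity gives $u(y)>\sum_X\mu_wu(w)\ge u(x)$. This proves the claim.

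*Step 2: a fixed point.* Fix $x\in C$. Apply Step 1 $d$ times, taking for $L$ the affine hull of $x$ and of the points already found. We obtain points $y_1(x),\dots,y_d(x)\in C$ and sets $S_k(x)$ with $|S_k(x)|\le N_{k-1}$. The vectors $y_k(x)-x$ form a basis, and

$$u\text{ increases on }S_k(x)\quad\Longrightarrow\quad u(y_k(x))>u(x). \tag{8}$$

Choose $\gamma(x)>0$ and $\delta(x)>0$ such that the vectors $y_k(x)-z$ form a $\gamma(x)$-basis for all $z\in C$ with $\|z-x\|<\delta(x)$. Decrease $\delta(x)$ so that Lemma 4.1 holds at $x$ with $\varepsilon=\gamma(x)^{d+2}$. Put
$$b(x)=\frac{\sum_{k=1}^d\gamma(x)^ky_k(x)}{\sum_{k=1}^d\gamma(x)^k}\in C .$$

Cover $C$ by finitely many open balls $B(x_j,\delta(x_j))$, and take a subordinate partition of unity $(\varphi_j)$. By Brouwer's theorem, the map $\sum_j\varphi_j(\cdot)\,b(x_j)$ has a fixed point $z\in C$. By Carathéodory's theorem, $z$ is a convex combination, with positive weights, of at most $d+1$ points $b(x_j)$, $j\in J$, all with $\|z-x_j\|<\delta(x_j)$. Writing $\gamma_j=\gamma(x_j)$ and $y_{jk}=y_k(x_j)$, we get
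$$\sum_{j\in J}\sum_{k=1}^d\lambda_j\gamma_j^k(y_{jk}-z)=0\qquad\text{for some }\lambda_j>0 .$$

*Step 3: selecting at most $N_d$ points.* Give the label $0$ to an index maximizing $\lambda_j\gamma_j^{d+2}$, and apply Lemma 4.2 with $v_{jk}=y_{jk}-z$. Call a pair $(j,k)$ *active* if $\theta_{jk}>0$, and put $s_{jk}=\theta_{jk}\lambda_j\gamma_j^k$. Then

$$\sum_{j,k}s_{jk}(y_{jk}-z)=0,\qquad s_{0k}\ge\tau:=\tfrac12\lambda_0\gamma_0^d, \tag{9}$$

$$\sum_{j,k}s_{jk}\gamma_j^{d+2}\le2D\lambda_0\gamma_0^{d+2}=4D\gamma_0^2\,\tau\le\tau/4. \tag{10}$$

Let $S$ be the union of the sets $S_k(x_j)$ over the active pairs. The pairs with $j=0$ contribute at most $N_0+\dots+N_{d-1}$ points. By (c), there are at most $d$ other active pairs, and the $r$-th largest of their second indices is at most $d-r+1$. So they also contribute at most $N_0+\dots+N_{d-1}$ points. By (3) and (7), some weighted sum $u$ increases on $S$.

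*Step 4: the contradiction.* Let $K=\operatorname{conv}\{z,y_{01},\dots,y_{0d}\}$ and $\omega=\operatorname{osc}_Ku<+\infty$. In the basis $(y_{0k}-z)_k$, a vector of norm at most $\gamma_0$ has coordinates with $\sum|a_k|\le c\le1/(d+1)$. Hence $K$ contains the ball of radius $\gamma_0$ around its barycentre.

If $(j,k)$ is active, then (b) and the choice of the index $0$ give
$$\lambda_0\gamma_0^{d+2}\ge\lambda_j\gamma_j^{d+2}>\lambda_0\gamma_0^{d+1}\gamma_j^{d+2},$$
that is, $\gamma_0>\gamma_j^{d+2}$. So Lemma 4.1 applies at $x_j$ with this simplex $K$. Together with (8), it yields

$$u(y_{jk})-u(z)>u(x_j)-u(z)\ge-\gamma_j^{d+2}\omega\qquad\text{for all active }(j,k). \tag{11}$$

Let $w\in K$. The minimum of $u$ on $K$ is attained at a vertex, so (11) with $j=0$ gives $u(w)-u(z)\ge-\omega/4$.

For an upper bound, write $w-z=\sum_ka_k(y_{0k}-z)$ with $0\le a_k\le1$. Put $s'_{0k}=s_{0k}-\tau a_k$, and $s'_{jk}=s_{jk}$ for $j\ne0$. By (9), $0\le s'_{jk}\le s_{jk}$ and
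$$\tau(w-z)+\sum_{j,k}s'_{jk}(y_{jk}-z)=0 .$$
Concavity, (11) and (10) now give
$$\tau\big(u(w)-u(z)\big)\le-\sum_{j,k}s'_{jk}\big(u(y_{jk})-u(z)\big)\le\tau\omega/4 .$$

Thus $|u-u(z)|\le\omega/4$ on $K$. It follows that $\omega\le\omega/2$, so $\omega=0$. By (11), $u(y_{jk})>u(z)$ for all active pairs. But by (9), $z$ is a convex combination of these points $y_{jk}$. This contradicts the concavity of $u$. □

The next result concerns unbounded feasible sets. For coercive concave criteria, it allows the vector $\mathbf p$ of [4, Theorem 4.1] to depend on the elements of $E$ under consideration.

**Corollary 4.1** *Let $C\subset\mathbb{R}^d$ be nonempty, closed and convex, and let $\mathbf f:C\to\mathbb{R}^n$ have concave upper semicontinuous components that are bounded above. Suppose that $\sum_if_i(x)\to-\infty$ as $\|x\|\to+\infty$ in $C$. Let $E\in\Im^n$, and suppose that there is a nonempty compact set $P\subset\mathbb{R}^n_{++}$ such that any $N_d$ elements of $E$ have positive scalar product with a common $\mathbf p\in P$. Then $O^E(\mathbf f(C))\ne\emptyset$.*

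*Proof* Fix $x_0\in C$. The assumptions imply that $\langle\mathbf p,\mathbf f(y)\rangle\to-\infty$ as $\|y\|\to+\infty$, uniformly for $\mathbf p\in P$. So there is a closed ball $B\ni x_0$ such that $\langle\mathbf p,\mathbf f(y)\rangle\le\langle\mathbf p,\mathbf f(x_0)\rangle$ for all $y\in C\setminus B$ and $\mathbf p\in P$.

Suppose that (2) holds. On $C\cap B$, put $T'x=Tx$ if $Tx\in B$, and $T'x=x_0$ otherwise. For any $N_d$ points of $C\cap B$, some $\mathbf p\in P$ satisfies $\langle\mathbf p,\mathbf f(T'x)-\mathbf f(x)\rangle>0$ at all of them. This contradicts Theorem 4.2. □

*Remark 4.1* The set $P$ cannot be replaced by $\mathbb{R}^n_{++}$. Take $C=[0,+\infty)$, $\mathbf f(x)=(-\exp(-x),-x)$ and $E=\{\mathbf e:e_1>0\}$. Then $\nu(E)=+\infty$, but there is no $E$-optimal point.

*Example 4.1* A committee of $n$ members chooses a policy in a nonempty compact convex set $C\subset\mathbb{R}^d$. Member $i$ has a concave upper semicontinuous utility $f_i$ and abstains when indifferent. Given an integer $q\ge1$, a proposal defeats the status quo if its supporters are more than $q$ times as many as its opponents. The corresponding improvement set is
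$$E_q=\{\mathbf e\in\mathbb{R}^n:n_+(\mathbf e)>q\,n_-(\mathbf e)\},$$
where $n_+$ and $n_-$ count the positive and the negative coordinates.

Let $n\ge q+2$. The cyclic shifts of $(1,\dots,1,1-n)$ lie in $E_q$ and have sum $\mathbf 0$, so no linear functional is positive on $E_q$. Moreover, $E_q$ is not closed, and it is not open at $(1,0,\dots,0)$.

Suppose that a combination of $\mathbf e_1,\dots,\mathbf e_m\in E_q$ with positive weights vanishes. Each coordinate that is positive in one of these vectors is negative in another. Hence
$$q\sum_jn_-(\mathbf e_j)<\sum_jn_+(\mathbf e_j)\le(m-1)\sum_jn_-(\mathbf e_j),$$
and so $\nu(E_q)\ge q+2$. By Theorem 4.1, an undefeated policy exists whenever $q\ge2\cdot3^{d-1}-1$, however large the committee is.

## 5 A Situation Requiring $2^d$ Improvements

We now show that the exponential growth in Theorem 4.1 cannot be avoided.

**Theorem 5.1** *For every $d\ge1$ there exist an integer $n$, a map $\mathbf f:[-1,1]^d\to\mathbb{R}^n$ with continuous concave components, and an ordinal set $E\in\Im^n$, such that $\nu(E)\ge2^d$ and $O^E(\mathbf f([-1,1]^d))=\emptyset$.*

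We define maps $T_d$ on $Q_d=[-1,1]^d$ by a doubling recursion suggested by the reflected Gray code. Let $T_1(s)=(s+1)/2$ for $s<1$, and $T_1(1)=0$. For $d\ge2$, write the points of $Q_d$ as $(x,s)$ with $x\in Q_{d-1}$, and let $t$ be the last coordinate of $x$. Put $\sigma(x)=-1$ if $|t|=1$, and $\sigma(x)=1$ if $|t|<1$. Define
$$T_d(x,s)=\begin{cases}\big(x,\tfrac12(s+\sigma(x))\big)&\text{if }s\ne\sigma(x),\\[2pt] (T_{d-1}x,\,0)&\text{if }s=\sigma(x).\end{cases}$$
We say that the point *slides* in the first case and *jumps* in the second. For $d=1$ we use the same words, with $\sigma=1$.

Let $\mathcal F$ be a family of functions on $Q_d$. A nonempty finite set $S\subset Q_d$ is called *$\mathcal F$-balanced* if every $g\in\mathcal F$ that satisfies $g(T_dw)>g(w)$ for some $w\in S$ also satisfies $g(T_dw')<g(w')$ for some $w'\in S$. For a vertex $v\in\{-1,1\}^d$ and $0<\beta\le1$, let
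$$W(v,\beta)=\{w\in Q_d:\ d-\langle v,w\rangle<\beta\}.$$
On this set $v_iw_i>0$ for all $i$. In particular, the sets belonging to distinct vertices are disjoint.

**Lemma 5.1** *For every $d\ge1$ and $\beta\in(0,1]$ there is a finite family $\mathcal F_d(\beta)$ of continuous concave functions on $Q_d$ with the following property. If $S$ is $\mathcal F_d(\beta)$-balanced and $v$ is a vertex with $v_1=1$, then $S\cap W(v,\beta)$ contains a point with $|w_d|=1$ and a point with $|w_d|<1$.*

*Proof* We use induction on $d$. For every vertex $v$, we put in $\mathcal F_d(\beta)$ the function
$$g_v(w)=\min\{0,\ d-\langle v,w\rangle-\beta/2\}.$$
We also include $s$ and $-s$, where $s$ is the last coordinate. For $d\ge2$ we add the members of $\mathcal F_{d-1}(\beta/2)$, regarded as functions of $x$ alone, and
$$\psi(x,s)=-2t^2-\frac{\chi(t)^2}{2+s},\qquad\chi(t)=1-t^2 .$$
The function $\psi$ is concave on $Q_d$. Indeed, the Hessian form of $-\psi$ in the variables $(t,s)$, evaluated at $(a,b)$, equals
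$$\frac2{2+s}\Big(\chi'(t)a-\frac{\chi(t)b}{2+s}\Big)^2+4\Big(1-\frac{\chi(t)}{2+s}\Big)a^2\ge0 .$$

Let $S$ be balanced and let $v_1=1$. We first show that

$$S\cap W(v,\beta/2)\text{ contains a point that jumps.} \tag{12}$$

For $d=1$, the function $s$ increases strictly along every slide. Hence $1\in S$, which is (12).

Let $d\ge2$, and suppose first that all points of $S$ slide. The function $\psi$ is constant along slides with $\sigma=-1$ and increases strictly along slides with $\sigma=1$. So $\sigma=-1$ at all points of $S$. But then $-s$ increases strictly at all of them, which is impossible. Hence the set
$$S'=\{x\in Q_{d-1}:(x,\sigma(x))\in S\}$$
is nonempty. Functions of $x$ alone are constant along slides, so $S'$ is $\mathcal F_{d-1}(\beta/2)$-balanced. Write $v=(v',v_d)$. By induction, $S'\cap W(v',\beta/2)$ contains a point with $\sigma=-1$ and a point with $\sigma=1$. If $x$ is the one with $\sigma(x)=v_d$, then $(x,v_d)$ satisfies (12).

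The point in (12) has $|w_d|=1$. To find the second point, observe that every jump ends with last coordinate $0$, where $g_v$ takes its maximum value $0$. Thus $g_v$ decreases along no jump, and it increases strictly along the jump in (12). Since $S$ is balanced, $g_v$ decreases strictly along the slide of some $w\in S$. For this slide, $\sigma=v_d$ and $T_dw\in W(v,\beta/2)$.

Such a slide halves the last term of $d-\langle v,w\rangle=\sum_i(1-v_iw_i)$ and leaves the other terms, which are nonnegative, unchanged. Therefore $w\in W(v,\beta)$. Finally, $w_d\ne v_d$ and $v_dw_d>0$, so $|w_d|<1$. □

*Proof of Theorem 5.1* Let $f_1,\dots,f_n$ be the members of $\mathcal F_d(1)$. There are $2^{d-1}$ vertices with $v_1=1$, so by Lemma 5.1 every balanced set has at least $2^d$ points. Taking signs coordinatewise, define
$$E=\big\{\mathbf e\in\mathbb{R}^n:\ \operatorname{sgn}\mathbf e\geqq\operatorname{sgn}\big(\mathbf f(T_dw)-\mathbf f(w)\big)\text{ for some }w\in Q_d\big\}.$$
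Membership in $E$ depends only on signs, and $E+\mathbb{R}^n_+\subset E$.

Let $\mathbf e_1,\dots,\mathbf e_m\in E$ with $1\le m<2^d$, and choose a corresponding point $w$ for each of them. These points do not form a balanced set. Hence, for some $i$, the $i$-th coordinates of all the $\mathbf e_j$ are nonnegative and at least one is positive. No combination of the $\mathbf e_j$ with positive weights can then vanish. This shows that $\mathbf 0\notin E$ and that $\nu(E)\ge2^d$. Since $T_d$ satisfies (2), there is no $E$-optimal point. □

Theorems 4.1 and 5.1 together prove (1).

*Remark 5.1* (i) For $d\ge2$ we have $2^d>d+1$. By Proposition 3.2, the problem in Theorem 5.1 does have optimal points with respect to the interior of $E$. So Theorem 4.1 cannot be obtained simply by passing to the interior of the improvement set.

(ii) Although $N_d$ does not depend on $n$, the number of criteria must be finite. Let $\mathcal F$ be the union of the families $\mathcal F_1(1/m)$, $m\ge1$. By Lemma 5.1, a balanced set would contain points $s<1$ arbitrarily close to $1$, so no finite set is $\mathcal F$-balanced. With these countably many criteria of one variable, (4) fails for every finite $S$.

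## 6 Perspectives

Inequality (1) gives $h(1)=2$ and $4\le h(2)\le6$. It would be of interest to know whether $h(d)=2^d$ for all $d$. A related problem is to find the least ratio $q$ that guarantees existence in Example 4.1. The rule constructed in Theorem 5.1 is not a relative majority rule, so that ratio might grow much more slowly than $h(d)$.

Our proof uses concavity through weighted sums. We do not know whether Theorem 4.1 has an analogue for ordinal improvement sets and continuous semistrictly quasiconcave criteria.

## 7 Conclusions

For finitely many concave upper semicontinuous criteria on a compact convex subset of $\mathbb{R}^d$, optimal points exist whenever no $2\cdot3^{d-1}$ improvements have the origin in their convex hull. No global scalarization and no topological assumption on the improvement set are needed. For open improvement sets, and for strictly concave or polyhedral problems, it is enough to test $d+1$ improvements at a time. For arbitrary improvement sets and general concave criteria, at least $2^d$ must be tested.

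## References

1. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**, 516–529 (2011)
2. Gutiérrez, C., Jiménez, B., Novo, V.: Improvement sets and vector optimization. Eur. J. Oper. Res. **223**, 304–311 (2012)
3. Flores-Bazán, F., Hernández, E.: A unified vector optimization problem: complete scalarizations and applications. Optimization **60**, 1399–1419 (2011)
4. Chicco, M., Rossi, A.: Existence of optimal points via improvement sets. J. Optim. Theory Appl. (2015). doi:10.1007/s10957-015-0744-6
5. Han, Y.: Existence of optimal points with respect to improvement sets without compactness assumptions. arXiv:2612.31950 (2026)
6. Sterna-Karwat, A.: On existence of cone-maximal points in real topological linear spaces. Israel J. Math. **54**, 33–41 (1986)
7. Kukushkin, N.S.: On the existence of maximal elements: an impossibility theorem. Working paper, Dorodnicyn Computing Center (2005)
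8. Quartieri, F.: Existence of maximals via right traces. MPRA Paper 107189 (2021)
9. Sonnenschein, H.: Demand theory without transitive preferences, with applications to the theory of competitive equilibrium. In: Chipman, J.S., et al. (eds.) Preferences, Utility, and Demand, pp. 215–223. Harcourt Brace Jovanovich, New York (1971)
10. Greenberg, J.: Consistent majority rules over compact sets of alternatives. Econometrica **47**, 627–636 (1979)
11. Schofield, N.: Social equilibrium and cycles on compact sets. J. Econ. Theory **33**, 59–71 (1984)
12. Strnad, J.: The structure of continuous-valued neutral monotonic social functions. Soc. Choice Welf. **2**, 181–195 (1985)
13. Nakamura, K.: The vetoers in a simple game with ordinal preferences. Int. J. Game Theory **8**, 55–61 (1979)
14. Tchantcho, B., Diffo Lambo, L., Pongou, R., Moulen, J.: On the equilibrium of voting games with abstention and several levels of approval. Soc. Choice Welf. **34**, 379–396 (2010)
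15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
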